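\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\vp}{v({\rm Po4})}
\DeclareMathOperator{\Res}{Res}

\title{How narrowly can quadratic surfaces fail to intersect?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Sheu and Xia test whether two quadrics in $\R^n$ intersect by first computing $\inf(f_1^2+f_2^2)$. They leave open how a zero value can be told from a positive one in finite precision. We find the number of bits needed, up to a constant factor, for every fixed number $k\ge2$ of quadrics. If the coefficient matrices are integral with absolute row sums at most $H$, and $n,H$ are large, then the least positive value of $\inf\sum_if_i^2$ is $H^{-\Theta(n^k)}$. This order is reached by $k$ ellipsoids with all semi-axes close to $1$, for which every integer S-procedure certificate of empty intersection has $\Omega(n^k\log H)$ bits.

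\medskip\noindent{\bf Keywords} Intersection of quadrics, Ellipsoids, S-procedure, Separation bound, Schur complement, Resultant.
\end{abstract}

\section{Introduction}

P\'olik and Terlaky \cite[2007]{PT} asked for a way to recognize that two quadrics meet without computing their intersection. The answer of Nguyen, Sheu and Xia \cite[2020]{NSX} starts from the case $k=2$ of the problem
\[
{\rm (Po4)}\qquad \vp=\inf_{x\in\R^n}\ f_1(x)^2+\cdots+f_k(x)^2,
\]
where the $f_i$ are quadratic functions. For two functions with linearly independent quadratic parts, they show that $\vp$ is the value of the semidefinite program
\begin{equation}\label{sdp}
\sup_{\alpha,\beta,\gamma}\big\{\gamma:\ \|z\|^2-\gamma+\alpha(f_1(x)-z_1)+\beta(f_2(x)-z_2)\ge0\ \ \forall (x,z)\in\R^n\times\R^2\big\}.
\end{equation}
Their scheme branches on whether this value is zero, and in their conclusion they leave open how to make that decision with finitely many digits. More recently, Wang, Sheu and Nguyen \cite[2026]{WSN} characterized disjointness of two quadrics by three alternatives. The first is that some linear combination of $f_1,f_2$ is positive everywhere. Accordingly, we call $\mu\in\R^k$ a {\it certificate} if $\sum_i\mu_if_i>0$ on $\R^n$.

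We ask how small a positive $\vp$ can be for integer data, and how large an integer certificate may have to be. The next example shows that $\vp$ can be extremely small even when all coefficients are small.

\begin{example}\label{ex1}
Let $m\ge3$ and $\tau=2^{-m}$. For $x,y,z\in\R^m$ put $x_0=1$, $x_{m+1}=0$, $y_0=-y_m$, $z_0=z_m$, and
\begin{align*}
f_1&=\sum_{i=0}^m(x_i-x_{i+1})^2+3\sum_{i=1}^m(2y_i-y_{i-1})^2-6y_m,\\
f_2&=\sum_{i=0}^m(x_i+x_{i+1})^2+3\sum_{i=1}^m(2z_i-z_{i-1})^2-6z_m.
\end{align*}
In the coordinates $\xi_i=2y_i-y_{i-1}$ we have $(1+\tau)y_m=\sum_i2^{i-m-1}\xi_i$. Hence the $y$-part of $f_1$ has minimum $-\frac{1-\tau}{1+\tau}$. Likewise, the $z$-part of $f_2$ has minimum $-\frac{1+\tau}{1-\tau}$. Summing the identity
\[
(1+\tau)^2(a-b)^2+(1-\tau)^2(a+b)^2=4(b-\tau a)^2+2(1-\tau^2)(a^2-b^2)
\]
over $(a,b)=(x_i,x_{i+1})$ gives
\[
(1+\tau)^2f_1+(1-\tau)^2f_2\ge4\sum_{i=0}^m(x_{i+1}-\tau x_i)^2.
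\]
The right side has a positive minimum because $x_0=1$ and $x_{m+1}=0$. On the other hand, at $x_i=\tau^i$ $(i\le m)$ and the minimizing $y,z$, we get $f_1=2\tau^{2m+1}/(1+\tau)$ and $f_2=-2\tau^{2m+1}/(1-\tau)$. So in $n=3m$ variables,
\[
0<\vp<9\cdot2^{-4m^2-2m}.
\]
For $n=51$ this is below $2^{-1186}$, and thus below every positive double precision number.
\end{example}

Call $f(x)=x^TAx+2a^Tx+a_0$ {\it integral} if its symmetric matrix $M=\left(\begin{smallmatrix}a_0&a^T\\a&A\end{smallmatrix}\right)$ has integer entries. Its {\it height} is the largest absolute row sum of $M$. For fixed $k\ge2$ and integral functions of height at most $H$, we prove the following.
\begin{itemize}
\item Either $\vp=0$ or $\vp\ge(2H)^{-O(n^k)}$ (Theorem \ref{thm:gap}). Neither convexity nor attainment of the infimum is assumed.
\item For large $n$ and $H$, there are $k$ nearly spherical solid ellipsoids without a common point for which $0<\vp\le H^{-\Omega(n^k)}$ (Theorem \ref{thm:main}). This is our main result.
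\item For these ellipsoids every integer certificate has $\Omega(n^k\log H)$ bits. Any $k$ solid ellipsoids without a common point have one with $O(n^k\log 2H)$ bits (Corollary \ref{cor:cert}).
\end{itemize}
In particular, $\Theta(n^2\log H)$ bits of absolute accuracy are sufficient, and in the worst case necessary, to see from an approximate value of \eqref{sdp} whether it is zero.

The closest earlier results are these.
\begin{itemize}
\item {\it Bounds for few quadrics.} Following Barvinok \cite[1993]{Bar}, Grigoriev and Pasechnik \cite[2005]{GP} solved systems of $k$ quadratic equations with bit sizes $n^{O(k)}$ times that of the input. They announced the same for infima such as $\vp$ in their Theorem 1.5. Under genericity assumptions, sharper degree and height bounds for critical points are due to Nie and Ranestad \cite[2009]{NR} and Safey El Din and Schost \cite[2018]{SS}. Theorem \ref{thm:gap} has the exact exponent $k$ for all inputs. Its proof adapts the deformation method of Canny \cite[1990]{Can} and of Jeronimo, Perrucci and Tsigaridas \cite[2013]{JPT}.
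\item {\it Small gaps between convex sets.} Alon and Vu \cite[1997]{AV} and Deza, Onn, Pokutta and Pournin \cite[2023]{DOPP} studied the polyhedral question. Two disjoint lattice polytopes in $[0,H]^n$ are at distance at least $(nH)^{-2n}$ \cite{DOPP}, so ellipsoids can come much closer than polytopes. For quadratic constraints, the standard example is the repeated squaring attributed to Khachiyan and Ramana \cite[Example 6.1]{BDH}. There each further constraint doubles the number of bits. In our construction it multiplies that number by $\Omega(n)$.
\item {\it Eigenvalue gaps.} Abrams, Landau, Pommersheim and Srivastava \cite[2022]{ALPS} used polynomials of Mignotte \cite[1982]{Mig} to build nonsymmetric integer matrices with eigenvalue gap $H^{-\Omega(n^2)}$. We borrow their idea of first producing a number of size $H^{-\Omega(n)}$ and then raising it to a power of order $n$. What we add is a way to do this with convex quadratic functions, and to repeat it at the cost of one quadric per step.
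\end{itemize}

\noindent{\bf Notations}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|E\|_1$ for the sum of the absolute values of the coefficients of a polynomial $E$. The set $\{x:f(x)\le0\}$ is abbreviated $\{f\le0\}$, and similarly for $\{f=0\}$. We often use that the operator norm of a symmetric matrix is at most its largest absolute row sum.

\section{Preliminary results}

Section \ref{sec:gap} uses the bihomogeneous resultant. Let $n,k\ge1$. Consider polynomials $E_0,\dots,E_{n+k}$ in $(x,\lambda)\in\mathbb{C}^n\times\mathbb{C}^k$, where $E_l$ has degree at most $d_l$ in $x$ and at most $d_l'$ in $\lambda$. Assume that $d_0=0$ and that all the other degree bounds are positive. The full supports then form an essential family and generate $\Z^{n+k}$, so the theory of the mixed sparse resultant gives the following.

\begin{theorem}[{\cite[Chapter 8]{GKZ}, \cite[Lemma 1.3]{Som}}]\label{thm:res}
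There is an integer polynomial $\Res$ in the coefficients of $E_0,\dots,E_{n+k}$ with these properties.
\begin{itemize}
\item[\rm(i)] It vanishes if and only if the bihomogenizations of the $E_l$, in bidegrees $(d_l,d_l')$, have a common zero in $\mathbb{P}^n(\mathbb{C})\times\mathbb{P}^k(\mathbb{C})$.
\item[\rm(ii)] It is homogeneous in the coefficients of $E_l$. Its degree $D_l$ in them is the coefficient of $X^nY^k$ in $\prod_{j\ne l}(d_jX+d_j'Y)$.
\item[\rm(iii)] $|\Res(E_0,\dots,E_{n+k})|\le\prod_l\|E_l\|_1^{D_l}$.
\end{itemize}
\end{theorem}

Section \ref{sec:con} uses Schur complements over a commutative $\R$-algebra. Let $Q(z,w)$ be a quadratic form such that the matrix of $Q(0,w)$ is invertible. Completing the square gives a unique form $S$ and a unique matrix $W$ with
\begin{equation}\label{schur}
Q(z,w)=S(z)+Q(0,w-Wz).
\end{equation}
In terms of the blocks of the matrix of $Q$, we have $W=-Q_{ww}^{-1}Q_{wz}$. We say that $S$ results from {\it eliminating} $w$. Eliminating two groups of variables in turn has the same result as eliminating them together.

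\section{Bounding $\vp$ away from zero}\label{sec:gap}

\begin{theorem}\label{thm:gap}
Let $n,k,H\ge1$, and let $f_1,\dots,f_k$ be integral quadratic functions on $\R^n$ of height at most $H$. If $\vp>0$, then
\[
\sqrt{\vp}\ \ge\ \frac1{2B},\qquad\text{where } B=(7kH)^{2^k(k+1)^2\binom{n+k}{k}}.
\]
\end{theorem}

\begin{proof}
Put $f=(f_1,\dots,f_k)$ and $\rho=\sqrt{\vp}$. We show that $\rho$ is a root of a nonzero integer polynomial whose coefficients have absolute value at most $B$. Cauchy's root bound then gives $\rho\ge1/(1+B)$.

\medskip\noindent{\bf Step 1: a nonzero resultant.} With parameters $r,s$ and $p=(p_1,\dots,p_n)$, define
\begin{align*}
E_0&=\lambda_1^2+\dots+\lambda_k^2-1,\\
E_l&=\textstyle\sum_i\lambda_i\,\partial_lf_i(x)+2s(x_l-p_l)&&(1\le l\le n),\\
E_{n+i}&=f_i(x)-r\lambda_i&&(1\le i\le k).
\end{align*}
Assign to these the bidegrees $(0,2)$, $(1,1)$ and $(2,2)$, respectively. With $x_0=1$, let $c_l$ be the coefficient of $X^l$ in $(\sum_{j=0}^nx_jX^j)(\sum_{i=1}^k\lambda_iX^i)$. Put $Z_0=1$, $Z_l=c_l$ for $1\le l\le n$, and $Z_l=c_l^2$ for $n<l\le n+k$.

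After bihomogenization, $Z_0$ becomes $\lambda_0^2$. At a common zero of the $Z_l$ in $\mathbb{P}^n\times\mathbb{P}^k$ we would have $\lambda_0=0$, and a product of two nonzero polynomials in $X$ would vanish. Hence $\Res(Z_0,\dots,Z_{n+k})\ne0$. This number is the leading coefficient in $w$ of
\[
R(w,p,s,r)=\Res(E_0+wZ_0,\dots,E_{n+k}+wZ_{n+k})\in\Z[w,p,s,r],
\]
so $R\ne0$.

\medskip\noindent{\bf Step 2: its coefficients.} Let all parameters have modulus $1$. For $l\le n$,
\[
\|E_l+wZ_l\|_1\le2kH+4+k\le7kH.
\]
For $l>n$ this norm is at most $(n+1)H+1+k^2\le(7kH)^{n+k}$. By Theorem \ref{thm:res}(ii),
\[
D_0=2^k\tbinom{n+k}{k},\qquad D_1=\dots=D_n=2^{k+1}\tbinom{n+k-1}{k-1},\qquad D_{n+i}=2^k\tbinom{n+k-1}{k-1}.
\]
Since $(n+k)\binom{n+k-1}{k-1}=k\binom{n+k}{k}$, we have
\[
D_0+nD_1+k(n+k)D_{n+1}\le2^k(1+2k+k^2)\tbinom{n+k}{k}.
\]
Theorem \ref{thm:res}(iii) gives $|R|\le B$ on the unit torus. By Cauchy's integral formula, all coefficients of $R$ have absolute value at most $B$.

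\medskip\noindent{\bf Step 3: zeros of $R$ approaching $\rho$.} As $\rho>0$, the function $\Phi(x)=\|f(x)\|$ is smooth. Fix an integer $\nu\ge2$ and put $s=1/\nu$. By Sard's theorem, the map $x\mapsto x+\nabla\Phi(x)/(2s)$ has a regular value $p$ in the nonempty open set
\[
0<p_1<p_2^\nu,\quad\dots,\quad0<p_{n-1}<p_n^\nu,\quad0<p_n<s^\nu.
\]
Let $\hat x$ minimize the coercive function $\Phi(x)+s\|x-p\|^2$. Then $\hat x$ is mapped to $p$, so $\nabla^2\Phi(\hat x)+2sI$ is nonsingular.

The point $(x,\lambda,r)=(\hat x,f(\hat x)/\Phi(\hat x),\Phi(\hat x))$ solves all the equations $E_l=0$. Their Jacobian in $(x,\lambda,r)$ is nonsingular there. Indeed, $E_0,E_{n+1},\dots,E_{n+k}$ have a nonsingular Jacobian in $(\lambda,r)$, and they are solved locally by $\lambda=f/\Phi$, $r=\Phi$. This substitution turns $(E_1,\dots,E_n)$ into $\nabla\Phi(x)+2s(x-p)$, whose Jacobian is nonsingular at $\hat x$.

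By the implicit function theorem, for some $0<w<p_1^\nu$ the system $E_l+wZ_l=0$ has a solution whose last coordinate $r_\nu$ satisfies $|r_\nu-\Phi(\hat x)|\le1/\nu$. Thus $R(w,p,s,r_\nu)=0$. For every fixed $x$ we have $\rho\le\Phi(\hat x)\le\Phi(x)+s\|x-p\|^2$. Therefore $r_\nu\to\rho$ as $\nu\to\infty$.

\medskip\noindent{\bf Step 4: the limit.} Expand $R$ in monomials in $(w,p_1,\dots,p_n,s)$ with coefficients in $\Z[r]$. Among the monomials that occur, take the one with lexicographically least exponent vector, and let $R_*(r)\ne0$ be its coefficient. Divide any other occurring monomial by it. At the parameters chosen in Step 3, the quotient is at most $q^{1-(\deg R)/\nu}$, where $q\le1/\nu$ is the first parameter in which the exponents differ. So the quotient tends to $0$. Dividing $R(w,p,s,r_\nu)=0$ by the least monomial and letting $\nu\to\infty$ gives $R_*(\rho)=0$.
\end{proof}

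\begin{corollary}\label{cor:cert}
Fix $k$. Let $f_1,\dots,f_k$ be integral, strictly convex and of height at most $H$, with $\bigcap_i\{f_i\le0\}=\emptyset$. Then there is a certificate $\mu\in\Z^k$ with $0\le\mu_i\le(2H)^{O(n^k)}$.
\end{corollary}

\begin{proof}
Let $f^+$ be the componentwise positive part of $f$. By coercivity, $\|f^+\|$ attains a minimum $\rho>0$ at some $\hat x$. The number $\rho^2$ is the value of (Po4) for the functions $f_i(x)+u_i^2$ of $n+k$ variables. So $\rho\ge(2H)^{-O(n^k)}$ by Theorem \ref{thm:gap}.

Put $\lambda=f^+(\hat x)/\rho$. The convex function $\sum_i\lambda_if_i$ has gradient $0$ and value $\rho$ at $\hat x$, so it is at least $\rho$ everywhere. Also $\min f_i=\det M_i/\det A_i\ge-H^{n+1}$, where $M_i$ is the matrix of $f_i$ and $A_i$ is its quadratic block. With $N=(k+1)H^{n+1}/\rho$ and $\mu_i=\lceil N\lambda_i\rceil$, we get $\sum_i\mu_if_i\ge N\rho-kH^{n+1}>0$.
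\end{proof}

\section{Constructing ellipsoids that almost intersect}\label{sec:con}

We shall build a Lagrangian $g_0+t_1g_1+\dots+t_{k-1}g_{k-1}$ and study it near one multiplier vector $t^*$. A chain of $m$ variables coupled through $t_j$ produces a number of size about $(t_j^*)^m$, and this will be the size of $t^*_{j+1}$.

The obstacle is that the minimum of a Lagrangian is concave in $t$. Such minima can be added, but in general they cannot be subtracted or multiplied. We therefore keep track only of values and first derivatives at $t^*$. At that level a full arithmetic turns out to be available, and it is enough to control the final ellipsoids.

Throughout this section $k\ge2$ is fixed. Every object is a family indexed by two integers $h,m\ge2$. The words {\it constant} and {\it bounded}, and the symbol $O(\cdot)$, refer to bounds independent of $h$ and $m$. Put
\[
\psi(u)=\frac{2u}{1+u^2},\qquad \tau_j=h^{-m^j},\qquad t_j^*=\psi(\tau_j)\qquad(j\ge0).
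\]
The multipliers are $t=(t_1,\dots,t_{k-1})$, and $t^*=(t_1^*,\dots,t_{k-1}^*)$. We also write $t_0$ for the rational number $t_0^*=2h/(1+h^2)$.

\subsection{An arithmetic of Schur complements}

Let $\J$ be the quotient of $\R[t]$ by all products $(t_i-t_i^*)(t_j-t_j^*)$. We identify its elements with affine functions of $t$. A bar denotes evaluation at $t^*$, for scalars, matrices and forms alike. A square matrix over $\J$ is invertible if its value at $t^*$ is. If $\bar e=\bar e'=0$, then $ee'=0$. A quadratic form $T$ over $\J$ is {\it uniformly positive} if $\bar T(u)\ge c_0\|u\|^2$ for a constant $c_0>0$.

\begin{definition}
A {\it pencil} is a form $Q=Q_0+t_1Q_1+\dots+t_{k-1}Q_{k-1}$, where the $Q_j$ are rational quadratic forms in $O(m)$ variables. We require that their matrices have bounded absolute row sums, and become integral after multiplication by $Dh^2(1+h^2)$ for a constant integer $D\ge1$.

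A quadratic form $S(z)$ over $\J$ is {\it realizable} if it results from eliminating $w$ from a pencil $Q(z,w)$ for which $Q(0,w)$ is uniformly positive. The list $w$ may be empty.
\end{definition}

In this situation the matrices of $\bar Q$, $\bar W$ and $\bar S$ in \eqref{schur} have bounded operator norm.

\begin{lemma}\label{lem:real}
\begin{itemize}
\item[\rm(a)] The sum of two realizable forms is realizable. If a binary form $S(x,y)$ is realizable, so is $S(\ell_1,\ell_2)$ for fixed rational linear forms $\ell_1,\ell_2$.
\item[\rm(b)] If $S(z,u)$ is realizable and $S(0,u)$ is uniformly positive, then eliminating $u$ from $S$ gives a realizable form.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), add the two pencils, keeping their eliminated variables disjoint, or make the substitution in the pencil. For (b), write
\[
Q(z,u,w)=S(z,u)+Q(0,0,w-W_1z-W_2u).
\]
Then $\bar Q(0,u,w)\ge c_0(\|u\|^2+\|w-\bar W_2u\|^2)$ for a constant $c_0>0$. Since $\|\bar W_2\|$ is bounded, $Q(0,u,w)$ is uniformly positive. Now eliminate $(u,w)$ together.
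\end{proof}

We define three sets of (families of) elements of $\J$:
\begin{align*}
\cA&=\{a:\ axy\text{ is realizable}\},\\
\cB&=\{a:\ \kappa(y-ax)^2\text{ is realizable for some }\kappa\in\J\text{ with }\bar\kappa\ge1\},\\
\cF&=\cA\cap\cB.
\end{align*}
An element of $\cA$ can be used as a coefficient. For an element $a$ of $\cB$, violations of the relation $y=ax$ can be penalized. In either case $\bar a$ is bounded. In the definition of $\cB$ it suffices that $\bar\kappa$ exceed a positive constant, since we may add a constant number of copies.

\begin{lemma}\label{lem:line}
Let $S(x,y,u)$ be realizable, where $x,y$ are scalar variables, and let $S(0,y,u)$ be uniformly positive. Suppose that $S$ is a $\J$-linear combination of squares of linear forms that all vanish at a point $(1,a,U)$ with entries in $\J$. Then $a\in\cB$.
\end{lemma}

\begin{proof}
We have $S(x,y,u)=S(0,y-ax,u-Ux)$. Eliminating $u$ leaves $\kappa(y-ax)^2$, where $\bar\kappa=\min_u\bar S(0,1,u)$ exceeds a positive constant. Apply Lemma \ref{lem:real}(b).
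\end{proof}

\begin{lemma}\label{lem:ring}
\begin{itemize}
\item[\rm(a)] $\cA$ and $\cB$ are additive groups, and $\cB$ is closed under products.
\item[\rm(b)] $\cF$ is a ring containing $1/h$ and every rational constant.
\item[\rm(c)] If $a\in\cF$ and $|\bar a|$ exceeds a positive constant, then $1/a\in\cF$.
\item[\rm(d)] If $e\in\cA$ and $\bar e=0$, then $e\in\cF$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Both sets are closed under negation, by $x\mapsto-x$, and $\cA$ is closed under sums by Lemma \ref{lem:real}(a). Let $a,b\in\cB$ have weights $\kappa,\kappa'$. The two forms
\[
\kappa(u-ax)^2+\kappa'(y-u-bx)^2,\qquad \kappa(u-ax)^2+\kappa'(y-bu)^2
\]
are realizable, and they are uniformly positive when $x=0$. Lemma \ref{lem:line} gives $a+b\in\cB$ and $ab\in\cB$.

(b) If $a$ is $1/h$ or a rational constant, then $axy$ and $(y-ax)^2$ are pencils. It remains to prove $ab\in\cA$ for $a,b\in\cF$. Take new variables $p,q$ and put $U=q-ax$, $V=p-by$. Then
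\[
axp+byq-pq+\kappa U^2+\kappa'V^2=abxy+(\kappa U^2-UV+\kappa'V^2).
\]
The left side is realizable. The bracket is uniformly positive in $(U,V)$, so eliminating $p,q$ shows that $abxy$ is realizable.

(c) The identity $\kappa(x-ay)^2=\kappa a^2(y-x/a)^2$ shows that $1/a\in\cB$. By adding copies, choose a weight $\kappa''$ for $1/a$ with $\bar\kappa''\ge1+|\bar a|$. With $U=q-x/a$ and $V=p-y/a$,
\[
xp+yq-apq+\kappa''(U^2+V^2)=xy/a+(\kappa''U^2-aUV+\kappa''V^2).
\]
Eliminating $p,q$ gives $1/a\in\cA$.

(d) Since $e^2=0$, the form $(y-ex)^2=y^2-2exy$ is realizable.
\end{proof}

\subsection{One multiplier for each $m$-th power}

Each use of Lemma \ref{lem:ring} changes the constants, so the lemma does not give $m$-th powers. These come from the next lemma. Its proof rests on the classical fact that the Kac--Murdock--Szeg\H{o} matrix $(\theta^{|i-j|})$ has a tridiagonal inverse \cite[1953]{KMS}.

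\begin{lemma}\label{lem:power}
Let $\theta\in\cF$ satisfy $0<\bar\theta\le1/2$ and $\psi(\theta)=t_j$ in $\J$, for some $j\in\{0,\dots,k-1\}$. Then $\theta^m\in\cF$.
\end{lemma}

\begin{proof}
Put $\beta=1/(1+\theta^2)$ and $\gamma=\beta(1-\theta^2)$. Then $\bar\beta\ge\bar\gamma\ge3/5$, and $\beta,\gamma,1/\gamma\in\cF$ by Lemma \ref{lem:ring}. For $u=(u_0,\dots,u_m)$, set $\xi_0=u_0$ and $\xi_i=u_i-\theta u_{i-1}$ for $i\ge1$. Note that $\|\bar\xi\|\ge\|u\|/2$. Since $2\beta\theta=t_j$,
\[
P(u):=\beta\sum_{i=1}^m\xi_i^2=\Big[\sum_{i=1}^{m-1}u_i^2-t_j\sum_{i=1}^mu_{i-1}u_i\Big]+(1-\beta)u_0^2+\beta u_m^2.
\]
The bracket is a pencil. There are only two other terms, and both have coefficients in $\cA$. Hence $P$ is realizable. It is uniformly positive when $u_0=0$, and $\xi_1,\dots,\xi_m$ vanish at $(1,\theta,\dots,\theta^m)$. Lemma \ref{lem:line} gives $\theta^m\in\cB$.

Next consider the realizable form
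\[
P(u)+\gamma u_0^2-2xu_0+2yu_m+(x^2+y^2)/\gamma,
\]
which is uniformly positive when $x=y=0$. Since $u_m=\sum_{i=0}^m\theta^{m-i}\xi_i$, it equals
\[
\gamma\xi_0^2-2(x-\theta^my)\xi_0+\sum_{i=1}^m\big(\beta\xi_i^2+2\theta^{m-i}y\xi_i\big)+\frac{x^2+y^2}\gamma.
\]
Eliminating $u$, or equivalently $\xi$, leaves
\[
-\frac{(x-\theta^my)^2}\gamma-\frac{(1-\theta^{2m})y^2}\gamma+\frac{x^2+y^2}\gamma=\frac{2\theta^m}\gamma\,xy.
\]
Thus $2\theta^m/\gamma\in\cA$. This element also lies in $\cB$, by Lemma \ref{lem:ring}(a). Multiplying it by $\gamma/2\in\cF$ gives $\theta^m\in\cF$.
\end{proof}

\begin{lemma}\label{lem:tower}
There are $e_1,\dots,e_{k-1}\in\cF$ such that $\bar e_j=0$, $\partial e_j/\partial t_j=1$, $e_1=t_1-t_1^*$ and $\tau_ke_1\in\cF$.
\end{lemma}

\begin{proof}
For $j=0,\dots,k-1$ we construct $\theta_j\in\cF$, depending only on $t_1,\dots,t_j$, with $\bar\theta_j=\tau_j$ and $\psi(\theta_j)=t_j$. Start with $\theta_0=1/h$.

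Given $\theta_{j-1}$, Lemma \ref{lem:power} shows that $\sigma=\theta_{j-1}^m$ lies in $\cF$, and $\bar\sigma=\tau_j$. Put
\[
e_j=t_j-\psi(\sigma),\qquad \theta_j=\sigma+e_j/\psi'(\sigma).
\]
The derivative $\psi'(u)=2(1-u^2)/(1+u^2)^2$ is at least $24/25$ on $[0,1/2]$. So $\psi(\sigma)$ and $1/\psi'(\sigma)$ lie in $\cF$ by Lemma \ref{lem:ring}. As $t_jxy$ is a pencil, $e_j\in\cA$. As $\bar e_j=0$, Lemma \ref{lem:ring}(d) gives $e_j\in\cF$, and hence $\theta_j\in\cF$. Because $e_j^2=0$, the first order Taylor formula is exact:
\[
\psi(\theta_j)=\psi(\sigma)+e_j=t_j.
\]
This completes the induction, which has a constant number of steps.

The element $\sigma$ does not involve $t_j$, and for $j=1$ it is the number $\tau_1$. This gives the stated form of the $e_j$. Finally, Lemma \ref{lem:power} gives $\theta_{k-1}^m\in\cF$, and $\theta_{k-1}^me_1=\tau_ke_1$ because $\bar e_1=0$.
\end{proof}

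\subsection{The ellipsoids}

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $0<\eta<1$. There are $c>0$, $n_0$ and $H_0$, depending only on $k$ and $\eta$, such that the following holds. For all $n\ge n_0$ and $H\ge H_0$ there are integral, strictly convex quadratic functions $f_1,\dots,f_k$ on $\R^n$, of height at most $H$, with these properties.
\begin{itemize}
\item[\rm(i)] Each $\{f_i\le0\}$ is an ellipsoid with all semi-axes in $[1-\eta,1+\eta]$.
\item[\rm(ii)] There is a certificate with positive entries. In particular, $\bigcap_i\{f_i\le0\}=\emptyset$ and $\vp>0$.
\item[\rm(iii)] Some point lies within distance $H^{-cn^k}$ of every surface $\{f_i=0\}$, and $\vp\le H^{-cn^k}$.
\item[\rm(iv)] Every certificate $\mu\in\Z^k$ has $\max_i|\mu_i|\ge H^{cn^k}$.
\end{itemize}
\end{theorem}

\begin{proof}
Constants may now depend on $\eta$ as well as $k$. We write $o(1)$ for quantities that tend to $0$ as $m\to\infty$, uniformly in $h$. For example, $t^*=o(1)$.

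\medskip\noindent{\bf Step 1: the Lagrangian.} By Lemma \ref{lem:tower}, the form
\[
S(x_0,s)=\tau_ke_1x_0^2+\sum_{j=1}^{k-1}\big(s_j^2+2e_jx_0s_j\big)
\]
is realizable. Let $Q(x_0,s,w)$ be a pencil realizing it, with $W$ as in \eqref{schur}. The vector $x=(s,w)$ has at most $C_0m$ entries, for a constant $C_0$. Given $n$, take $m=\lfloor n/C_0\rfloor$. By appending variables to $w$ and adding their squares to $Q_0$, we arrange that $x\in\R^n$. All bounds remain uniform.

Define
\[
g_j(x)=Q_j(1,x),\qquad L_t=g_0+\sum_{j=1}^{k-1}t_jg_j,\qquad x(s)=\big(s,\bar W\tbinom1s\big),\qquad x^*=x(0).
\]
At $x(s)$, the entries of $w-W\binom1s$ vanish at $t^*$, so the last term of \eqref{schur} is zero in $\J$. Equality in $\J$ is equality of affine functions. Therefore, for all real $t$ and $s$,
\begin{equation}\label{slice}
L_t(x(s))=\tau_k(t_1-t_1^*)+\sum_{j=1}^{k-1}\big(s_j^2+2e_j(t)s_j\big).
\end{equation}
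Evaluating \eqref{schur} at $t^*$ instead gives
\begin{equation}\label{centre}
L_{t^*}(x)=\|s\|^2+\bar Q\big(0,0,w-\bar W\tbinom1s\big)=(x-x^*)^TA^*(x-x^*).
\end{equation}
As in the proof of Lemma \ref{lem:real}(b), the eigenvalues of $A^*$ lie between two positive constants. The point $x^*$, the linear part of $s\mapsto x(s)$, the Hessians of the $g_j$ and the gradients $\nabla g_j(x^*)$ all have bounded norm. From \eqref{slice} and \eqref{centre},
\begin{equation}\label{values}
g_0(x^*)=-t_1^*\tau_k,\qquad g_1(x^*)=\tau_k,\qquad g_j(x^*)=0\ \ (j\ge2),\qquad\|\nabla g_0(x^*)\|=o(1).
\end{equation}

Put $G_i=g_i$ for $1\le i<k$ and $G_k=-(g_1+\dots+g_{k-1})$. By \eqref{slice}, the derivative of $G_i(x(s))$ in $s_i$ is $2$ for $i<k$, and the derivative of $G_k(x(s))$ in $s_1$ is $-2$. So each $\|\nabla G_i(x^*)\|$ lies between two positive constants.

Let $t^\circ=t^*+(\omega,0,\dots,0)$ with $\omega>0$. By \eqref{centre} and \eqref{values}, there are constants $c_0,C>0$ with
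\[
L_{t^\circ}(x^*+d)\ge c_0\|d\|^2+\omega\big(\tau_k-C\|d\|-C\|d\|^2\big).
\]
If $\omega C\le c_0/2$, the right side is at least $\omega\tau_k-C^2\omega^2/(2c_0)$. So we can choose $\omega\le t_1^*$, depending on $h$ and $m$, such that
\begin{equation}\label{positive}
\inf_xL_{t^\circ}(x)>0.
\end{equation}
The entries of $t^\circ$ are positive and $o(1)$.

\medskip\noindent{\bf Step 2: making the ellipsoids round.} Let $\varepsilon>0$ be a small constant. For large $m$, the matrix $A_0=A^*+o(1)$ of the quadratic part of $g_0$ has its spectrum in a fixed compact interval of $(0,\infty)$. By the Weierstrass theorem, there is a fixed rational polynomial $\pi$ with $|u\,\pi(u)^2-1|\le\varepsilon$ on that interval. Put $T=\pi(A_0)$. Then $T$ is symmetric, $\|TA_0T-I\|\le\varepsilon$, and $\|T^{-1}\|$ is bounded. Moreover, $T$ has bounded absolute row sums, and its entries have a common denominator of size $h^{O(1)}$.

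For a constant integer $D_1\ge1$, choose numbers $b_i\in D_1^{-1}\Z$, lying between two positive constants, with
\[
\big|\,b_i\|T\nabla G_i(x^*)\|-2\,\big|\le\varepsilon.
\]
Then choose a constant integer $K\ge1$ with $b_i\|T(\nabla^2G_i)T\|\le\varepsilon K$ for all $i$. Define
\[
F_i(y)=K^2g_0(Ty/K)+Kb_i\,G_i(Ty/K),\qquad y^*=KT^{-1}x^*.
\]
For large $m$, these choices and \eqref{values} give $F_i(y^*+d)=F_i(y^*)+q_i^Td+d^TB_id$ with
\begin{equation}\label{round}
\|B_i-I\|\le2\varepsilon,\qquad\big|\|q_i\|-2\big|\le2\varepsilon,\qquad F_i(y^*)=O(\tau_k).
\end{equation}
The squared semi-axes of $\{F_i\le0\}$ are the quotients of $\frac14q_i^TB_i^{-1}q_i-F_i(y^*)$ by the eigenvalues of $B_i$. So the semi-axes lie in $[1-\eta,1+\eta]$ if $\varepsilon$ is small in terms of $\eta$ and $m$ is large.

The matrices of the $F_i$ have bounded absolute row sums and a common denominator $\Lambda\le h^{O(1)}$. Hence the functions $f_i=\Lambda F_i$ are integral of height at most $h^{C_1}$, for a constant $C_1$. Given $H\ge2^{C_1}$, take $h=\lfloor H^{1/C_1}\rfloor$. Then the heights are at most $H$, (i) holds, and
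\begin{equation}\label{scale}
\log(1/\tau_k)=m^k\log h=\Omega(n^k\log H).
\end{equation}

\medskip\noindent{\bf Step 3: proof of (ii) and (iii).} For $\mu\in\R^k$ and $x=Ty/K$,
\begin{equation}\label{comb}
\sum_{i=1}^k\mu_iF_i(y)=K\sum_{j=0}^{k-1}\nu_jg_j(x),\qquad\nu_0=K\sum_i\mu_i,\qquad\nu_j=b_j\mu_j-b_k\mu_k\ \ (j\ge1).
\end{equation}
Take $\mu_j=(\zeta+t_j^\circ)/b_j$ for $j<k$ and $\mu_k=\zeta/b_k$. Then $\nu_j=t_j^\circ$ for $j\ge1$. At $\zeta=0$ we have $\nu_0=o(1)$, so for large $m$ some $\zeta>0$ gives $\nu_0=1$. All $\mu_i$ are then positive, and the sum in \eqref{comb} is $KL_{t^\circ}$. Now \eqref{positive} proves (ii).

By \eqref{round}, $F_i$ changes sign within distance $O(\tau_k)$ of $y^*$, on the line through $y^*$ with direction $q_i$. Also $\vp\le\sum_if_i(y^*)^2\le h^{O(1)}\tau_k^2$. With \eqref{scale}, this proves (iii).

\medskip\noindent{\bf Step 4: proof of (iv).} Let $\mu\in\Z^k$ be a certificate, define $\nu$ by \eqref{comb}, and put $\Delta=\nu_1-t_1^*\nu_0$. For $s=(s_1,0,\dots,0)$, equation \eqref{slice} gives
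\[
0<\sum_{j=0}^{k-1}\nu_jg_j(x(s))=\nu_0s_1^2+\Delta(\tau_k+2s_1).
\]
The choices $s_1=0$ and $s_1=-\tau_k$ yield $0<\Delta<\nu_0\tau_k$. Since $t_1^*=2h^m/(1+h^{2m})$, the number $D_1(1+h^{2m})\Delta$ is an integer, and so it is at least $1$. Therefore
\[
kK\max_i|\mu_i|\ge\nu_0>\frac{h^{m^k}}{D_1(1+h^{2m})}.
\]
As $k\ge2$, we get $\max_i|\mu_i|\ge h^{m^k/2}$ for large $m$. By \eqref{scale}, this proves (iv).
\end{proof}

We now return to two quadrics.

\begin{corollary}\label{cor:two}
Let $n$ and $H$ be sufficiently large, and let $f_1,f_2$ and $c$ be given by Theorem \ref{thm:main} for $k=2$ and a fixed $\eta$.
\begin{itemize}
\item[\rm(a)] At every rational feasible point of \eqref{sdp} with $\gamma>0$, the fraction $\alpha/\beta$ in lowest terms has a numerator or denominator of absolute value at least $H^{cn^2}$.
\item[\rm(b)] The least distance between two disjoint solid ellipsoids in $\R^n$, each defined by an integral function of height at most $H$, is $H^{-\Theta(n^2)}$.
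\item[\rm(c)] If $(u,u_0)\in\Z^{n+1}$ and the hyperplane $u^Tx=u_0$ strictly separates $\{f_1\le0\}$ from $\{f_2\le0\}$, then $\|u\|\ge H^{\Omega(n^2)}$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Putting $z=0$ in \eqref{sdp} shows that $(\alpha,\beta)$ is a certificate. Here $\beta\ne0$, because $f_1$ takes both signs. Apply Theorem \ref{thm:main}(iv) to the primitive integer vector on the same ray.

(b) The upper bound is Theorem \ref{thm:main}(ii) and (iii). For the lower bound, write a defining function as $f(x)=(x-z)^TA(x-z)-r$, where $A\succ0$, $\|A\|\le H$ and $0<r\le H^{n+1}$. On $\{f=0\}$ we have $\|\nabla f\|^2\le4Hr$. Hence
\begin{equation}\label{lip}
|f(x)|\le3H^{n+1}d\quad\text{whenever $x$ is within distance $d\le1$ of }\{f=0\}.
\end{equation}
For two disjoint ellipsoids at distance $d\le1$, coercivity and \eqref{lip} give $0<\sqrt{\vp}\le3H^{n+1}d$. Now use Theorem \ref{thm:gap}.

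(c) The hyperplane crosses the shortest segment between the ellipsoids. By \eqref{lip}, the minimum of $f_1$ on the hyperplane lies in $(0,6H^{n+1-cn^2}]$. This minimum is the critical value of the integral function $f_1(x)+2\lambda(u^Tx-u_0)$ of $(x,\lambda)$. So it is a rational number whose denominator is at most
\[
\left|\det\begin{pmatrix}A_1&u\\u^T&0\end{pmatrix}\right|=u^T({\rm adj}\,A_1)u\le H^{n-1}\|u\|^2,
\]
where $A_1$ is the quadratic block of $f_1$. Thus $\|u\|^2\ge H^{cn^2-2n}/6$.
\end{proof}

The last example shows that Theorem \ref{thm:main} fails for $\eta=0$.

\begin{example}
Let $n>k$, and let $f_i(x)=\alpha_i\|x\|^2+2a_i^Tx+a_{i0}$ be integral of height at most $H$. This covers all systems of $k$ spheres. Let $\Gamma$ be the Gram matrix of $a_1,\dots,a_k$. Write $x$ as $\sum_j\xi_ja_j$ plus a vector of length $|u|$ orthogonal to all $a_j$. Then
\[
f_i=\alpha_i(\xi^T\Gamma\xi+u^2)+2(\Gamma\xi)_i+a_{i0}.
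\]
These are integral functions of $k+1$ variables, of height $O(kH^3)$. For fixed $k$, Theorem \ref{thm:gap} gives $\vp=0$ or $\vp\ge(2H)^{-O(1)}$, independently of $n$. So for exact spheres the dimension plays no role, while any fixed tolerance on the semi-axes allows the full exponent $n^k$.
\end{example}

\section{Conclusion and Discussion}

For fixed $k\ge2$ and large $n,H$, the least positive value of (Po4) on integral data of height at most $H$ is $H^{-\Theta(n^k)}$. For $k=2$, Theorem \ref{thm:gap} makes the zero test of \cite{NSX} rigorous: a value below $\frac14(14H)^{-36(n+1)(n+2)}$ is zero. Theorem \ref{thm:main} shows that the exponent in this threshold can be improved by at most a constant factor, even for nearly spherical ellipsoids. Rescaling the multipliers does not help, since their ratio alone can need $\Omega(n^2\log H)$ bits. These are worst-case bounds on accuracy and on the stated kinds of certificates. They are not lower bounds on the running time of arbitrary decision algorithms.

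Two questions remain. First, our constant $c$ deteriorates with $k$, and we have not determined the order of the gap when $k$ grows with $n$. Second, suppose that the individual matrix entries are bounded by $L$, instead of the row sums. For large $L$, our results place the number of bits between $\Omega(n^k\log L)$ and $O(n^k\log(nL))$. These agree for $L\ge n$. For constant $L$, we do not know whether the factor $\log n$ is needed.

\end{document}
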